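# The Optimal Factorization for Private Online Prefix Sums: Explicit Asymptotics and Limits

Claude

*Autonomous unpublished manuscript*

## Abstract

The matrix mechanism with least mean squared error for private online prefix sums is determined by the unique fixed point of a nonlinear map. McMahan, Rush and Thakurta, who proved this, asked for an analytic expression for the fixed point, and asked whether the optimal factors converge as the stream grows. Later work estimates the optimal loss but does not identify the optimizer.

We give an elementary asymptotic formula for the fixed point, with an error bound valid at every coordinate. We then determine the entries of both optimal factors in the interior of the stream up to a factor $1+o(1)$, and show that they have explicit non-Toeplitz scaling limits. At the start of the stream the factors converge entrywise under a different normalization. Finally, we show that no exact expression in radicals exists, even for three steps.

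## 1. Introduction

A curator receives $x_1,\dots,x_n$ one at a time, and after each arrival must publish a differentially private (DP) estimate of the running total (Dwork et al., 2010; Chan et al., 2011). The vector of totals is $Sx$, where $S$ is the $n\times n$ lower-triangular matrix of ones. This task underlies private model training, since the iterates of gradient descent are running totals of gradients (Kairouz et al., 2021).

Given a factorization $S=WH$, the matrix mechanism (Li et al., 2015) publishes $W(Hx+z)$ with Gaussian $z$. At a fixed privacy level, its expected squared error is proportional to
$$\mathcal L(W,H)=\max_i\|H_{[:,i]}\|_2^2\,\|W\|_F^2 .$$

**The fixed-point characterization** For a positive vector $v$, let $V=\operatorname{diag}(v)$ and
$$X(v)=V^{-1/2}\big(V^{1/2}S^\top SV^{1/2}\big)^{1/2}V^{-1/2},\qquad \phi(v)_i=v_i\,X(v)_{ii}. \tag{1}$$
McMahan et al. (2022, Theorem 3.1 and Corollary 3.3) prove the following; see also Denisov et al. (2022).

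> The map $\phi$ has exactly one positive fixed point $\lambda$. The lower-triangular minimizer $(W^\star,H^\star)$ of $\mathcal L$, normalized to have positive diagonal and $\max_i\|H^\star_{[:,i]}\|_2=1$, is unique, and $H^{\star\top}H^\star=X(\lambda)$.

Their closing section asks whether the iterates of $\phi$ converge, whether $\lambda$ has an analytic expression, and whether $(W^\star,H^\star)$ has a limit as $n\to\infty$.

**Later work** Denisov et al. (2022) proved local convergence of the iterates, and Rush (2026) proved global convergence. A separate line of work constructs explicit near-optimal factorizations. These include the Toeplitz square root of $S$ (Bennett, 1977; Fichtenberger et al., 2023) and its column normalization (Henzinger et al., 2025). Most recently, Henzinger et al. (2026) showed that
$$\sqrt{\mathcal L(W^\star,H^\star)/n}=\tfrac1\pi\big(\log n+\gamma+\log(16/\pi)\big)+o(1),$$
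where $\gamma$ is Euler's constant. These results do not determine individual coordinates of $\lambda$ or entries of the optimal factors.

**Our goal** We address the two remaining questions. For prefix sums, we replace the implicit description of the optimum by an asymptotically explicit one.

**A vibrating-string view** The matrix $(S^\top S)^{-1}$ is the stiffness matrix of a discrete string with one free end and one fixed end. The $v_i$ are its masses. The fixed-point equation says that the diagonal of the Green's function, integrated over frequency, is constant. Our key step is to prove that this forces the masses to decrease along the string. Monotonicity yields sharp regularity estimates, which let us compare the optimum locally with a string of constant masses.

### 1.1. Contributions

Throughout, let
$$N=2n+1,\quad \theta_i=\frac{(2i-1)\pi}{2N},\quad L=\log\frac{8N}{\pi}+\gamma,\quad m_i=\min(i,n+1-i),\quad \ell_i=\log(2+m_i).$$
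The following statement collects Theorems 3.1, 4.1 and 4.2 and Proposition 3.1.

**Theorem 1.1**

*(a) For every $n$ we have $\lambda_1>\dots>\lambda_n$. For every $1\le i\le n$, with an absolute implied constant,*
$$\sqrt{\lambda_i}=\frac{(L+2)\,(L+\log\cos\theta_i)}{\pi\,(L+2+\log\sin\theta_i)}\;\exp\!\big(O(\ell_i^{-2})\big). \tag{2}$$

*(b) Fix $0<y<x<1$ and let $t=\lfloor xn\rfloor$, $s=\lfloor yn\rfloor$. As $n\to\infty$,*
$$\sqrt{\frac{\pi n}{L}}\,W^\star_{ts}\to\sqrt{\frac{\sin\pi y}{\cos\pi y-\cos\pi x}},\qquad \sqrt{\frac{nL}{\pi}}\,H^\star_{ts}\to\sqrt{\frac{\sin\pi x}{\cos\pi y-\cos\pi x}} .$$

*(c) The matrices $(\pi/L)W^\star$ and $(L/\pi)H^\star$ converge entrywise to a factorization $W^\infty H^\infty$ of the infinite prefix-sum matrix. The row norms of $W^\infty$ tend to $1$, and the column norms of $H^\infty$ are not bounded.*

*(d) For $n=3$, some coordinate of $\lambda$ is not expressible by radicals over $\mathbb Q$.*

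We highlight some consequences.

- The two ends of the stream behave differently. The weight $\lambda_i$ has order $\log^4 n$ at the first step, $\log^2 n$ in the interior, and $1$ at the last step.
- In the interior, Eq. (2) gives $\sqrt{\lambda_i}$ to additive error $O(1/\log n)$. At bounded distance from an end, it gives $\lambda_i$ only up to a constant factor.
- Part (b) comes from a product formula that holds uniformly up to the diagonal (Theorem 4.1).
- We obtain the noise variance at individual steps (Corollary 3.1). For unit-variance $z$, the standard deviation at the last step exceeds its interior value by $1/\pi+o(1)$.

The closest earlier results concern the constant vector $v=\mathbf 1$. Henzinger et al. (2026) describe the $\log\cot$ profile of the diagonal of $X(\mathbf 1)$, and use its square as a trial dual vector. They and Upadhyay (2026) show that this diagonal is monotone. We show that this trial vector is asymptotically correct in the interior, but too small by a factor of order $\log^2 n$ at the first step.

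### 1.2. Preliminaries: Notation

**Notation** Write $\eta=\pi/N$, $\bar i=n+1-i$, $h=\lceil n/2\rceil$, $\langle r\rangle=1+|r|$ and $\mu_i=\sqrt{\lambda_i}$. Matrix entries with an index $0$ or $n+1$ are zero. The $e_i$ are the standard basis vectors. Constants in $O$, $\lesssim$ and $\asymp$ are absolute unless stated otherwise. An integral sign without limits means $\frac2\pi\int_0^\infty(\cdot)\,d\tau$.

From Eq. (1), $X(v)VX(v)=S^\top S$. Hence
$$Z(v):=SX(v)^{-1}S^\top=(SVS^\top)^{1/2}.$$
Let $H(v)$ be lower triangular with positive diagonal and $H(v)^\top H(v)=X(v)$. Let $W(v)=SH(v)^{-1}$, so that $W(v)W(v)^\top=Z(v)$. Replacing $v$ by $cv$ multiplies $X,Z,H,W$ by $c^{-1/2},c^{1/2},c^{-1/4},c^{1/4}$ respectively. A superscript $\star$ means $v=\lambda$, and a superscript $0$ means $v=\mathbf 1$. Thus $X^\star_{ii}=1$, and $Z^\star_{ii}$ is the noise variance at step $i$.

**Organization** Section 2 sets up the string and solves the case of constant masses. Section 3 determines the fixed point, and Section 4 the limits of the factors. Section 5 lists open problems. The longer proofs of lemmas are in the appendices.

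## 2. The optimality condition as a string equation

### 2.1. Resolvents and continued fractions

The matrix $\Delta=(S^\top S)^{-1}$ is tridiagonal, with diagonal $(1,2,\dots,2)$ and off-diagonal entries $-1$. For $\tau>0$ let $G=G^v_\tau=(\Delta+\tau^2V)^{-1}$. As the inverse of an irreducible M-matrix, $G$ has positive entries. By the resolvent identity, they decrease when any $v_k$ increases. Since $\int(x+\tau^2)^{-1}=x^{-1/2}$,
$$X(v)=\int G^v_\tau,\qquad Z(v)=\int\big(S^{-\top}V^{-1}S^{-1}+\tau^2I\big)^{-1}. \tag{3}$$

We use the Stieltjes continued fractions of the string (Kac and Krein, 1974). With $\sigma(x)=x/(1+x)$, define
$$\alpha_0=0,\quad \alpha_k=\tau^2v_k+\sigma(\alpha_{k-1});\qquad \beta_n=\infty,\quad \beta_{k-1}=\tau^2v_k+\sigma(\beta_k). \tag{4}$$
Gaussian elimination from both ends shows that the Schur complement of $\Delta+\tau^2V$ on $\{i,i+1\}$ is $\begin{pmatrix}1+\alpha_i&-1\\-1&1+\beta_i\end{pmatrix}$. Therefore, for $1\le i<n$,
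$$F_i(v):=X(v)_{i+1,i+1}-X(v)_{ii}=\int\Phi(\alpha_i,\beta_i),\qquad \Phi(\alpha,\beta)=\frac{\alpha-\beta}{\alpha+\beta+\alpha\beta}. \tag{5}$$
For positive arguments, $\Phi$ is strictly increasing in $\alpha$ and strictly decreasing in $\beta$. All $F_i$ vanish at positive multiples of $\lambda$.

Finally, the identity $S^{-1}Z(v)=VX(v)S^{-1}$ reads
$$Z(v)_{ij}-Z(v)_{i-1,j}=v_i\big(X(v)_{ij}-X(v)_{i,j+1}\big). \tag{6}$$

### 2.2. Constant masses and their perturbations

For $0\le k<N$, let
$$\rho_k=\prod_{j=1}^k\frac{\sin((j-\frac12)\eta)}{\sin(j\eta)} .$$
The three results of this subsection are proved in Appendix A.

**Proposition 2.1** *For $s\le t$,*
$$W^0_{ts}=H^0_{\bar s\bar t}=\frac{\rho_{t-s}\,\rho_{N-t-s}}{\sqrt{\rho_{2s-1}\,\rho_{N-2s}}}. \tag{7}$$
*Moreover,*
$$\begin{aligned}
\pi X^0_{ii}&=L+\log\cot\theta_i+O(1/m_i)&&(i\ge h),\\
\pi Z^0_{ii}&=L+\log\tan\theta_i+O(1/m_i)&&(i\le h),\\
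(S^{-\top}X^0S^{-1})_{ii}&=4/\pi+O(1/m_i)&&(i<n).
\end{aligned}$$

We measure the influence of the $k$th mass by
$$\kappa_k(g)=\int\tau^2\,(G^0_\tau g)_k^2,\qquad \hat\kappa_k(g)=\int(G^0_\tau S^{-1}g)_k^2 .$$
The square roots of these quantities are seminorms in $g$.

**Lemma 2.1** *Let $v$ be positive and $\nu_k=\max(v_k,1/v_k)-1$. For all vectors $f,g$,*
$$\big|g^\top(X(v)-X^0)g\big|\le\sum_k\nu_k\,\kappa_k(g), \tag{8}$$
$$\big|f^\top(X(v)-X^0)g\big|^2\le f^\top X(v)f\;\sum_k\nu_k^2\,\kappa_k(g). \tag{9}$$
*Both inequalities also hold with $(Z,\hat\kappa)$ in place of $(X,\kappa)$.*

**Lemma 2.2** *With $r=\langle i-k\rangle$,*
$$\kappa_k(e_i)\lesssim\frac{\min(1,\bar i/r)^2}{r},\qquad \hat\kappa_k(e_i)\lesssim\frac{\min(1,i/r)^2}{r},\qquad \kappa_k(S^{-1}e_i)+\hat\kappa_k(S^{-\top}e_i)\lesssim\frac1{r^3}.$$

*Remark.* Lemma 2.1 does not require $v$ to be close to $\mathbf 1$. This matters because $\lambda_1/\lambda_n$ is unbounded.

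## 3. Solving for the fixed point

We need three lemmas, whose proofs are in Appendix B.

**Lemma 3.1** *$\lambda_1>\lambda_2>\dots>\lambda_n$.*

**Lemma 3.2** *Let $\nu_{ik}=\max(\lambda_i/\lambda_k,\lambda_k/\lambda_i)-1$. For every $i$,*
$$\sum_k\frac{\nu_{ik}}{\langle i-k\rangle}\min\Big(1,\frac{m_i}{\langle i-k\rangle}\Big)^2\lesssim\frac1{\ell_i},\qquad \sum_k\frac{\nu_{ik}}{\langle i-k\rangle^3}\lesssim\frac1{m_i},\qquad \sum_k\frac{\nu_{ik}^2}{\langle i-k\rangle^2}\lesssim\frac1{m_i\ell_i^2}.$$

*Remark.* With Lemmas 2.1 and 2.2, the first bound controls the diagonal of $X$ in the second half of the stream, and the diagonal of $Z$ in the first half. The fixed-point equation prescribes only the former. The following approximate conservation law supplies the latter.

**Lemma 3.3** *Let $J_i=Z^\star_{ii}+\frac2\pi\mu_i$. For $i\le j$,*
$$|J_i-J_j|\lesssim\frac{\mu_i}{m_i}+\frac{\mu_j}{m_j}+\sum_{k=i}^{j-1}\frac{\mu_k}{m_k^2}.$$

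**Theorem 3.1** *The fixed point $\lambda$ is strictly decreasing, and satisfies Eq. (2) for all $1\le i\le n$.*

**Proof** The first claim is Lemma 3.1. For the second, apply Eq. (8) with $v=\lambda/\lambda_i$ and $g=e_i$. Here $X(v)_{ii}=\mu_i$ and $Z(v)_{ii}=Z^\star_{ii}/\mu_i$. We have $\bar i\le2m_i$ for $i\ge h$, and $i=m_i$ for $i\le h$. So Proposition 2.1, Lemma 2.2 and the first bound of Lemma 3.2 give
$$\pi\mu_i=L+\log\cot\theta_i+O(1/\ell_i)\qquad(i\ge h), \tag{10}$$
$$\pi J_i=\mu_i\big(L+2+\log\tan\theta_i+O(1/\ell_i)\big)\qquad(i\le h). \tag{11}$$
Both hold at $i=h$, where $\theta_h=\pi/4+O(1/n)$. Hence
$$J_h=L(L+2)/\pi^2+O(1). \tag{12}$$
For $i\le h$, Lemmas 3.1 and 3.3 give $J_i=J_h+O(\mu_i/i)$. Substituting in Eq. (11),
$$\pi\mu_i\big(L+2+\log\tan\theta_i+O(1/\ell_i)\big)=L(L+2)+O(1)\qquad(i\le h). \tag{13}$$

It remains to merge Eqs. (10) and (13). Put $a=\log\cos\theta_i$ and $b=\log\sin\theta_i$. The product $ab$ is bounded.

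For $i\le h$, the number $a$ is bounded, $L+2+b\asymp\ell_i$, and
$$(L+a)(L+2+b-a)-L(L+2+b)=a(2+b-a)=O(1).$$
For $i\ge h$, the number $b$ is bounded, $L+a\asymp\ell_i$, and
$$(L+2+b)(L+a-b)-(L+2)(L+a)=b(a-b-2)=O(1).$$
In both cases the products being compared have order $L\ell_i\gtrsim\ell_i^2$. This proves Eq. (2) whenever $m_i$ is at least an absolute constant $m_0$.

The fraction in Eq. (2) is always positive, because $\sin\theta_i,\cos\theta_i\ge1/N$. So the finitely many $n<2m_0$ are absorbed in the constant. Now let $n\ge 2m_0$ and $m_i<m_0$. The second bound of Lemma 3.2 gives $\lambda_k\asymp\lambda_{k+1}$. Thus $\mu_i$ and the fraction are both within constant factors of their values at the nearest index $k$ with $m_k=m_0$. ∎

**Corollary 3.1** *For all $i$,*
$$Z^\star_{ii}=\frac{L(L+2)}{\pi^2}-\frac2\pi\mu_i+O\Big(1+\frac{L^2}{i}\Big).$$
*In particular, $Z^\star_{nn}=(L+1)^2/\pi^2+O(1)$, while $Z^\star_{ii}=L^2/\pi^2+O_\varepsilon(1)$ for $\varepsilon n\le i\le(1-\varepsilon)n$.*

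**Proof** Combine Eq. (12) with Lemma 3.3. By Eq. (2), $\mu_k\lesssim L^2$ for $k\le h$, and $\mu_k\lesssim\ell_k$ for $k\ge h$. In the stated interior range, $\mu_i=L/\pi+O_\varepsilon(1)$. ∎

An exact formula meets an algebraic obstruction, proved in Appendix C.

**Proposition 3.1** *For $n=3$, some coordinate of $\lambda$ is not expressible by radicals over $\mathbb Q$.*

*Remark.* This also excludes any exact formula built by arithmetic and roots from trigonometric functions at rational multiples of $\pi$. Eq. (7) and the singular values of $S$ are formulas of that kind.

## 4. Limits of the optimal $W,H$ pairs

### 4.1. The interior of the stream

**Theorem 4.1** *Fix $\varepsilon>0$. Uniformly for $\varepsilon n\le s\le t\le(1-\varepsilon)n$,*
$$W^\star_{ts}=\sqrt{\frac L\pi}\;\frac{\rho_{t-s}\,\rho_{N-t-s}}{\sqrt{\rho_{2s-1}\rho_{N-2s}}}\,\big(1+O_\varepsilon(L^{-1/2})\big),$$
$$H^\star_{ts}=\sqrt{\frac \pi L}\;\frac{\rho_{t-s}\,\rho_{t+s-1}}{\sqrt{\rho_{2t-1}\rho_{N-2t}}}\,\big(1+O_\varepsilon(L^{-1/2})\big).$$
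*Consequently Theorem 1.1(b) holds.*

**Proof** Constants in this proof depend on $\varepsilon$.

*The reference column.* Let $r_k=\binom{2k}{k}4^{-k}=\prod_{j\le k}(j-\frac12)/j$, and let $\chi(x)=\log(\sin x/x)$. For $k\le N-\varepsilon n$, smoothness of $\chi$ on $[0,\pi)$ gives
$$\log(\rho_k/r_k)=\sum_{j\le k}\big[\chi((j-\tfrac12)\eta)-\chi(j\eta)\big]=-\tfrac12\chi(k\eta)+O(1/n).$$
Wallis' formula then yields, for $1\le k\le N-\varepsilon n$,
$$\rho_k=(N\sin k\eta)^{-1/2}\,e^{O(1/k)} . \tag{14}$$
Let $w=W^0e_s$. By Eqs. (7) and (14),
$$w_j\asymp\langle j-s\rangle^{-1/2}\quad(s\le j\le n),\qquad |w_j-w_{j-1}|\lesssim\langle j-s\rangle^{-3/2}\quad(s<j\le n).$$

Let $g=S^{-1}w=(H^0)^{-1}e_s$. We claim that $\kappa_k(g)\lesssim\langle k-s\rangle^{-2}$. Put $r=\langle k-s\rangle$ and $p=\min(\lfloor r/2\rfloor,n-s)$, so that $\langle p\rangle\asymp r$. Decompose
$$g=\sum_{j=s}^{s+p-1}w_j\,S^{-1}e_j+w_{s+p}\,e_{s+p}+\sum_{j>s+p}(w_j-w_{j-1})\,e_j .$$
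We have $\langle k-j\rangle\ge r/2$ for $s\le j\le s+p$. The triangle inequality and Lemma 2.2 give the claim:
$$\kappa_k(g)^{1/2}\lesssim r^{1/2}r^{-3/2}+r^{-1/2}r^{-1/2}+\sum_{j>s+p}\langle j-s\rangle^{-3/2}\langle k-j\rangle^{-1/2}\lesssim r^{-1}.$$

*The comparison.* Let $v=\lambda/\lambda_s$ and $\zeta=n^{-1/2}L^{-1}$. The third bound of Lemma 3.2 gives $\sum_k\nu_{sk}^2\kappa_k(g)\lesssim\zeta^2$. By Cauchy–Schwarz, also $\sum_k\nu_{sk}\kappa_k(g)\lesssim\zeta$.

Write $\xi=H(v)g=\xi_se_s+\xi'$. Then $\xi_s>0$, and $\xi'$ is supported on indices greater than $s$. So is $f=H(v)^{-1}\xi'$, and therefore $f^\top X^0g=(H^0f)_s=0$. By Eq. (9),
$$\|\xi'\|^2=f^\top X(v)g=f^\top(X(v)-X^0)g\lesssim\|\xi'\|\,\zeta .$$
By Eq. (8), $\|\xi\|^2=1+O(\zeta)$. Hence $\|\xi-e_s\|\lesssim\zeta$.

Now $W(v)\xi=Sg=w$. By Corollary 3.1, row $t$ of $W(v)$ has squared norm $Z^\star_{tt}/\mu_s\lesssim L$. Thus
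$$|W^0_{ts}-W(v)_{ts}|=\big|e_t^\top W(v)(\xi-e_s)\big|\lesssim(nL)^{-1/2}\lesssim L^{-1/2}\,W^0_{ts}.$$
Since $W^\star=\mu_s^{1/2}W(v)$ and $\mu_s=L/\pi+O(1)$, the first formula follows.

For the second formula, take $v=\lambda/\lambda_t$, $g=(W^0)^{-\top}e_t=S^{-\top}(H^0)^\top e_t$ and $\xi=W(v)^\top g$. By Eq. (7), row $t$ of $H^0$ is column $\bar t$ of $W^0$ reversed. The argument above therefore applies with the order of indices reversed and $(Z,\hat\kappa,S^{-\top})$ in place of $(X,\kappa,S^{-1})$. It gives $\|\xi-e_t\|\lesssim\zeta$. We conclude as before, because $H(v)^\top\xi=(H^0)^\top e_t$ and column $s$ of $H(v)$ has squared norm $\mu_t\lesssim L$.

Finally, Theorem 1.1(b) follows from Eq. (14) and the identity $2\sin((t-s)\eta)\sin((t+s)\eta)=\cos2s\eta-\cos2t\eta$. ∎

*Remark.* For fixed $k=t-s$, both rescaled entries tend to $r_k$, the $k$th coefficient of the Toeplitz square root of $S$. The square root thus describes the optimum near the diagonal, but not at lags comparable to $n$.

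### 4.2. The start of the stream

**Theorem 4.2** *The matrices $(\pi/L)W^\star$ and $(L/\pi)H^\star$ converge entrywise to lower-triangular matrices $W^\infty,H^\infty$ whose product is the infinite prefix-sum matrix. Moreover, $\|W^\infty_{[i,:]}\|_2\to1$ and $\sup_i\|H^\infty_{[:,i]}\|_2=\infty$.*

**Proof** Let $v=(\pi/L)^4\lambda$, so that the two matrices are $W(v)$ and $H(v)$. By Eq. (2), each fixed coordinate of $v$ stays in a compact subset of $(0,\infty)$. Moreover, every pointwise subsequential limit $\omega$ satisfies
$$\omega_k\sim\pi^2/\log^2k\qquad(k\to\infty). \tag{15}$$

*The limiting equation.* Fix $\tau$. Let $\beta,\beta'$ be positive solutions of the infinite $\beta$-recursion in Eq. (4), with masses $\omega,\omega'$ of order $1/\log^2(k+1)$. They are bounded, and
$$\beta_{k-1}-\beta'_{k-1}=\tau^2(\omega_k-\omega'_k)+\frac{\beta_k-\beta_k'}{(1+\beta_k)(1+\beta'_k)} .$$
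Iterating this, and the analogous identity for $\alpha$, gives
$$\beta_i-\beta_i'=\tau^2\sum_{k>i}p_k(\omega_k-\omega'_k),\qquad \alpha_i-\alpha_i'=\tau^2\sum_{k\le i}\tilde p_k(\omega_k-\omega'_k). \tag{16}$$
The $\tilde p_k$ are positive and increasing. The $p_k$ are positive and strictly decreasing. They decay faster than any power of $k$, because $\beta_k\ge\tau^2\omega_{k+1}$.

In particular, $\omega$ determines $\beta$. Along a subsequence with $v\to\omega$, the finite-$n$ values of each $\beta_k$ are bounded and their limit points solve the recursion, so they converge. By taking Schur complements, each entry $G_{ij}$ also converges, to a limit determined by $\omega$.

Summing the first $j$ rows of $(\Delta+\tau^2V)Ge_i=e_i$ gives
$$G_{ij}-G_{i,j+1}=\mathbf 1[i\le j]-\tau^2\sum_{k\le j}v_kG_{ik}.$$
The case $j=n$ shows that the subtracted term always lies in $[0,1]$. Also $G\preceq(\tau^2V)^{-1}$. Hence $|G_{ij}-G_{i,j+1}|\le\min(1,C_{ij}\tau^{-2})$, uniformly in $n$. By dominated convergence, $X(v)_{ij}-X(v)_{i,j+1}$ converges to a limit determined by $\omega$. For the same reason $F_i(\omega)=0$ for all $i\ge1$, where $F_i(\omega)$ is the integral in Eq. (5).

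*Uniqueness of $\omega$.* We use the classical comparison of strings through their cumulative masses (see Kotani and Watanabe, 1982). Suppose that $\omega\ne\omega'$ are two limits, with partial sums $M,M'$. By Eq. (15), $M'/M\to1$. After exchanging the two if necessary, $c=\sup M'/M$ exceeds $1$ and is attained at some $i$.

Then $D=cM-M'$ is nonnegative, vanishes at $0$ and at $i$, and is eventually positive. Apply Eq. (16) to $c\omega$ and $\omega'$, and sum by parts:
$$\beta_i-\beta'_i=\tau^2\sum_{k>i}(p_k-p_{k+1})D(k)>0,\qquad \alpha_i-\alpha'_i=\tau^2\sum_{k<i}(\tilde p_k-\tilde p_{k+1})D(k)\le0 .$$
Thus $F_i(c\omega)<F_i(\omega')=0$. But rescaling $\tau$ gives $F_i(c\omega)=c^{-1/2}F_i(\omega)=0$, a contradiction. So the whole sequence $v$ converges.

*The factors.* By Eq. (6), $Z(v)$ now converges entrywise. For a unit vector $f$ supported on $\{1,\dots,K\}$, Jensen's inequality gives
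$$f^\top Z(v)f\ge\big(f^\top S^{-\top}V^{-1}S^{-1}f\big)^{-1/2}\ge\tfrac12\sqrt{v_{K+1}} .$$
So the leading blocks of the limit are positive definite. The leading blocks of $W(v)$ are the Cholesky factors of those of $Z(v)$, and therefore converge to invertible limits. Then the leading blocks of $H(v)=W(v)^{-1}S$ converge too.

Corollary 3.1 gives $\|W^\infty_{[i,:]}\|_2^2=1-\frac2\pi\sqrt{\omega_i}+O(1/i)\to1$. If the column norms of $H^\infty$ were bounded, the $K\times K$ prefix-sum matrix would have nuclear norm $O(K)$. Its singular values, listed in Appendix A.1, sum to order $K\log K$. ∎

*Remark.* The limit therefore has infinite sensitivity, and does not itself define a DP mechanism for streams of unknown length.

## 5. Future work and open problems

Our results concern prefix sums under mean squared error. Lemma 3.1 uses the tridiagonal structure of $(S^\top S)^{-1}$, and we do not know an analogue for momentum or for multiple participations. Theorem 4.1 leaves out the first and last $\varepsilon n$ indices. A single formula joining it to Theorem 4.2 would be of interest. Finally, we have no closed form for the limiting constants $\omega_1,\omega_2,\dots$.

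## Appendix A. Supplementary material for Section 2

### A.1. Proof of Proposition 2.1

The singular values of $S$ are $1/(2\sin\theta_j)$ for $1\le j\le n$. The corresponding left and right singular vectors have entries $\frac2{\sqrt N}\sin(2i\theta_j)$ and $\frac2{\sqrt N}\cos((2k-1)\theta_j)$ (see, e.g., Henzinger et al., 2026, Lemma 2.3).

Let $U=S(X^0)^{-1}=S^{-\top}X^0$ be the polar factor of $S$, and put $x_\pm=(i\pm(k-\frac12))\eta$. Then
$$U_{ik}=\frac2N\sum_\pm\sum_{j=1}^n\sin((2j-1)x_\pm)=\frac1N\sum_\pm\frac{1-\cos((N-1)x_\pm)}{\sin x_\pm}.$$
We have $\cos Nx_\pm=0$ and $\sin Nx_++\sin Nx_-=0$. Writing $[x]=\sin(x\eta)$, $a_i=[i]^2$ and $b_k=[k-\frac12]^2$, we obtain
$$U_{ik}=\frac1N\Big(\frac1{[i+k-\frac12]}+\frac1{[i-k+\frac12]}\Big)=\frac2N\,\frac{[i]\cos\theta_k}{a_i-b_k}. \tag{17}$$

Now $U=W^0(H^0)^{-\top}$ is an LU factorization, and $1/H^0_{ss}=W^0_{ss}$. So $W^0_{ts}W^0_{ss}$ is the $(t,s)$ entry of $U$ after $s-1$ steps of Gaussian elimination. For a Cauchy matrix, step $j$ multiplies entry $(t,s)$ by $\frac{(a_t-a_j)(b_s-b_j)}{(a_t-b_j)(b_s-a_j)}$ (see Gohberg and Koltracht, 1996). Hence
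$$W^0_{ts}W^0_{ss}=\frac2N\left(\frac{[t]\prod_{j<s}(a_t-a_j)}{\prod_{j\le s}(a_t-b_j)}\right)\left(\cos\theta_s\prod_{j<s}\frac{b_s-b_j}{b_s-a_j}\right).$$
Since $[x]^2-[y]^2=[x-y][x+y]$, the first bracket equals $\rho_{t-s}/([t+s]\rho_{t+s})$ and the second equals $1/(2\rho_{2s-1})$. From $[N-x]=[x]$, for $0<k<N$,
$$[k]\,\rho_k\,\rho_{N-k}=\frac{\prod_{j=1}^N[j-\frac12]}{\prod_{j=1}^{N-1}[j]}=\frac{2^{1-N}}{N2^{1-N}}=\frac1N .$$
Therefore $W^0_{ts}W^0_{ss}=\rho_{t-s}\rho_{N-t-s}/\rho_{2s-1}$. Taking $t=s$ and dividing gives the formula for $W^0$.

The reversal matrix $P$ satisfies $PS^\top P=S$. So $X^0=PZ^0P$ and $H^0=P(W^0)^\top P$. This completes Eq. (7).

Next, $X^0=S^\top U$ and Eq. (17) give
$$X^0_{\bar i\bar i}=Z^0_{ii}=\frac1N\sum_{j=1}^{2i}\csc\theta_j .$$
Let $i\le n/2+1$. We may assume $n\ge3$, so that $2i\eta\le3\pi/4$. Split $\csc x=1/x+(\csc x-1/x)$. The first part contributes $\frac1\pi(\log8i+\gamma)+O(1/i)$. The second is a Riemann sum of a smooth function, and contributes $\frac1\pi\log\frac{\tan i\eta}{i\eta}+O(1/n)$. The total is $\frac1\pi(L+\log\tan i\eta)+O(1/i)$. Both diagonal estimates follow, since $i\eta=\pi/2-\theta_{\bar i}=\theta_i+\eta/2$.

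Finally,
$$(S^{-\top}X^0S^{-1})_{ii}=U_{ii}-U_{i,i+1}=\tfrac1N\big(2\csc\theta_1+\csc\theta_{2i}-\csc\theta_{2i+1}\big)=\tfrac4\pi+O(1/m_i).\qquad∎$$

### A.2. Proof of Lemma 2.1

Both integrals in Eq. (3) have the form $M(w)=\int R$, where $R=(Q+B^\top\operatorname{diag}(w)B)^{-1}$. For $X$, take $(w,Q,B)=(v,\Delta,\tau I)$. For $Z$, take $(w,Q,B)=(1/v,\tau^2I,S^{-1})$.

Let $R^0$ be the value of $R$ at $w=\mathbf 1$, and put $u^0=R^0g$ and $b=Bu^0$. Then $\int b_k^2$ equals $\kappa_k(g)$ in the first case. It equals $\hat\kappa_k(g)$ in the second, because there $S^{-1}R^0=G^0_\tau S^{-1}$.

We use the Dirichlet and Thomson variational bounds. Start from
$$g^\top Rg=\max_u\Big(2g^\top u-u^\top Qu-\sum_kw_k(Bu)_k^2\Big).$$
Choosing $u=u^0$ gives a lower bound. For an upper bound, use $w_k(Bu)_k^2\ge2b_k(Bu)_k-b_k^2/w_k$ and $g-B^\top b=Qu^0$. The result is
$$\sum_k(1-w_k)\,b_k^2\le g^\top(R-R^0)g\le\sum_k(1/w_k-1)\,b_k^2 .$$
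Integrating proves Eq. (8).

The resolvent identity gives $f^\top(R-R^0)g=\sum_k(1-w_k)(BRf)_kb_k$. Differentiating $M(cw)=c^{-1/2}M(w)$ at $c=1$ gives $\int\sum_kw_k(BRf)_k^2=\frac12f^\top M(w)f$. Since $(1-w_k)^2/w_k\le\nu_k^2$, Cauchy–Schwarz proves Eq. (9). ∎

### A.3. Proof of Lemma 2.2

Define $q\in(0,1)$ by $\tau^2=(1-q)^2/q$. Then $q$ decreases in $\tau$, and $|d\tau|\asymp q^{-3/2}dq$. Solving the constant-coefficient recurrence gives
$$G^0_{ik}=\frac{q^{k-i+1}\,(1+q^{2i-1})(1-q^{2\bar k})}{(1-q^2)(1+q^N)}\qquad(i\le k). \tag{18}$$
Put $d=|i-k|$, and recall that $1-q^j\le j(1-q)$. From Eq. (18) and symmetry,
$$G^0_{ik}\lesssim\frac{q^{d+1}}{1-q}\min\big(1,\bar i(1-q)\big),$$
$$|G^0_{ik}-G^0_{i+1,k}|\lesssim\begin{cases}q^{d+1},&k\le i,\\ q^{d}\min\big(1,i(1-q)\big),&k>i.\end{cases}$$
The second line bounds $|(G^0S^{-1}e_i)_k|$.

Also $G^0S^{-1}S^{-\top}=I-\tau^2G^0$. The off-diagonal entries of this matrix are $O((1-q)q^d)$ by the first line. Its diagonal entries are $O(q)$ by the second.

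Substitute these bounds in the definitions of $\kappa$ and $\hat\kappa$. Each claim follows from $\int_0^1q^{x}(1-q)^jdq\lesssim\langle x\rangle^{-j-1}$, valid for $x\ge-\frac12$ and $j\in\{0,2\}$. For $\hat\kappa_k(e_i)$ with $k\le i$, note that $i/r\ge1$. ∎

## Appendix B. Proofs of Lemmas in Section 3

**Proof (Lemma 3.1)** We maximize the dual objective of Denisov et al. (2022),
$$\Psi(v)=2\operatorname{tr}(SVS^\top)^{1/2}-\sum_kv_k,$$
over the cone $v_1\ge\dots\ge v_n\ge0$, and show that no constraint is active.

A maximizer $v$ exists, since $\Psi$ is continuous and tends to $-\infty$ at infinity. It is positive: if $v_n=0$, then adding $\epsilon\mathbf 1$ increases $\Psi$ by at least $\sqrt\epsilon-n\epsilon$, because $SS^\top\succeq I/4$. At positive vectors, $\partial_k\Psi=X(v)_{kk}-1$.

Let $[a,b]$ be any maximal interval on which $v$ is constant. We may increase $v_a$ or decrease $v_b$ within the cone, so
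$$X(v)_{aa}\le1\le X(v)_{bb}. \tag{19}$$
If all such intervals are singletons, then $v$ is a strictly decreasing fixed point of $\phi$, and we are done. Suppose instead that $a<b$. Applying Eq. (19) to this interval and to its neighbors gives
$$F_{a-1}\le0\ \text{ if }a>1,\qquad F_j\ge0\ \text{ for some }a\le j<b,\qquad F_b\le0\ \text{ if }b<n. \tag{20}$$
We rule this out by a variation-diminishing argument (cf. Karlin, 1968). Rescale so that $v=1$ on $[a,b]$; this preserves Eq. (20).

*Step 1: an exponential representation.* Take $q$ as in Appendix A.3. The positive fixed point of $x\mapsto\tau^2+\sigma(x)$ is $\alpha_*=1/q-1$. Let
$$\mathcal R(x)=\frac{x-\alpha_*}{x+1-q},\qquad \mathcal R(\infty)=1 .$$
Direct calculation gives
$$\mathcal R(\tau^2+\sigma(x))=q^2\mathcal R(x),\qquad \Phi(\alpha,\beta)=q\,\frac{\mathcal R(\alpha)-\mathcal R(\beta)}{1-q^2\mathcal R(\alpha)\mathcal R(\beta)} .$$
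The last denominator equals $\frac{(1-q^2)(\alpha+\beta+\alpha\beta)}{(\alpha+1-q)(\beta+1-q)}$, which is positive. By the first identity, $\mathcal R(\alpha_k)q^{-2k}$ and $\mathcal R(\beta_k)q^{2k}$ do not depend on $k\in[a-1,b]$. Hence
$$F_k=\int\big(A(\tau)\,q^{2k}+B(\tau)\,q^{-2k}\big)\qquad\big(k\in[a-1,b]\cap[1,n-1]\big). \tag{21}$$
Here $A$ has the sign of $\alpha_a-\alpha_*$, and $B$ has the sign of $\alpha_*-\beta_{b-1}$.

As $\tau\to0$, we have $\alpha_a=O(\tau^2)$ and $\alpha_*\sim\tau$, while $\beta_{b-1}$ has a positive limit. So $A$ and $B$ are negative for small $\tau$. If $a=1$, then $A<0$ everywhere, since $\mathcal R(\alpha_0)<0$. If $b=n$, then $B<0$ everywhere, since $\mathcal R(\beta_n)>0$.

*Step 2: each of $A,B$ has at most one zero, and changes sign there.* For a function $x(\tau)$, put
$$E(x)=\frac\tau2\frac{dx}{d\tau}-x+\frac x{2+x}.$$
If $x=c\tau^2+\sigma(w)$ with $c$ constant, differentiation gives
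$$E(x)=\frac{E(w)}{(1+w)^2}+\frac x{2+x}-\frac w{2+w}. \tag{22}$$
For $w=\infty$, the right side is to be read as $\frac x{2+x}-1$. Taking $x=w=\alpha_*$ shows that $E(\alpha_*)=0$.

At a zero of $A$ we have $\alpha_{a-1}=\alpha_a=\alpha_*$. If $k\ge2$ and $\alpha_{k-1}\le\alpha_k$, then
$$\sigma(\alpha_{k-2})=\alpha_{k-1}-\tau^2v_{k-1}\le\alpha_k-\tau^2v_k=\sigma(\alpha_{k-1}).$$
So $0=\alpha_0<\alpha_1\le\dots\le\alpha_a$, and Eq. (22) gives $E(\alpha_a)>0$. This means that $\alpha_a-\alpha_*$ has positive derivative at each of its zeros.

At a zero of $B$ we have $\beta_{b-1}=\beta_b=\alpha_*$. If $k<n$ and $\beta_{k-1}\le\beta_k$, then
$$\sigma(\beta_k)=\beta_{k-1}-\tau^2v_k\le\beta_k-\tau^2v_{k+1}=\sigma(\beta_{k+1}).$$
So $\beta_{b-1}\le\dots\le\beta_{n-1}<\beta_n$, and Eq. (22) gives $E(\beta_{b-1})<0$. Thus $\alpha_*-\beta_{b-1}$ also has positive derivative at each of its zeros. This proves Step 2.

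*Step 3: the contradiction.* Let $z_-<1$ be the value of $q^2$ at the zero of $A$, and let $z_+>1$ be the value of $q^{-2}$ at the zero of $B$. If a zero does not exist, set $z_-=0$ or $z_+=\infty$ respectively. Consider
$$p(z)=c_1z^{a-1}-z^j+c_2z^b .$$
Take $c_1=0$ if $z_-=0$, and $c_2=0$ if $z_+=\infty$. Choose the remaining coefficients so that $p$ vanishes at those $z_\pm$ that lie in $(0,\infty)$. Since $a-1<j<b$, Cramer's rule shows that these coefficients are positive.

The function $z^{-j}p(z)$ is convex in $\log z$, and strictly so unless it is the constant $-1$. It is negative on $(z_-,z_+)$ and positive outside $[z_-,z_+]$. Therefore $A\,p(q^2)$ and $B\,p(q^{-2})$ are positive for almost every $\tau$. By Eq. (21),
$$c_1F_{a-1}-F_j+c_2F_b>0,$$
where terms with zero coefficient are omitted. This contradicts Eq. (20). ∎

**Proof (Lemma 3.2)** Let $d_k=\log(\lambda_k/\lambda_{k+1})$, which is positive by Lemma 3.1.

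*Step 1: $d_i\lesssim1$.* For $v=\lambda/\lambda_i$ and $\epsilon=e^{-d_i}$, we have $\alpha_i\ge\tau^2$ and $\beta_i\le1+\epsilon\tau^2$. Hence
$$0=F_i(v)\ge\int\Phi(\tau^2,1+\epsilon\tau^2).$$
As $\epsilon\downarrow0$, the integrand increases to $(\tau^2-1)/(2\tau^2+1)$, so the integral tends to $+\infty$. Thus $\epsilon$ is bounded below by an absolute constant.

*Step 2: a shift identity.* Let $T=I-S^{-1}$ be the lower shift. Then
$$T\Delta-\Delta T=\Delta e_1e_1^\top-e_ne_n^\top,\qquad TV-VT=\sum_{k<n}(v_k-v_{k+1})\,e_{k+1}e_k^\top .$$
Take the $(i+1,i)$ entry of $GT-TG=G(TG^{-1}-G^{-1}T)G$, and use $G\Delta=I-\tau^2GV$. For any positive $v$ and $i<n$, this gives
$$G_{i+1,i+1}-G_{ii}=\tau^2\sum_{k<n}(v_k-v_{k+1})G_{ik}G_{i+1,k+1}-\tau^2v_1G_{i1}G_{i+1,1}-G_{in}G_{i+1,n}. \tag{23}$$

*Step 3: a local estimate.* Fix $i<n$, and let $v_k$ be $\lambda_k/\lambda_i$ clipped to $[\frac12,1]$. By Lemma 3.1, clipping can only lower the masses with $k\le i$ and raise the others. So $F_i(v)\le0$ by Eqs. (4) and (5). Also $G^0_\tau\le G^v_\tau\le G^0_{\tau/\sqrt2}$ entrywise, and all $v_k-v_{k+1}\ge0$. Integrating Eq. (23) therefore gives
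$$\sum_{k<n}(v_k-v_{k+1})\int\tau^2G^0_{ik}G^0_{i+1,k+1}\lesssim\sqrt{\kappa_1(e_i)\kappa_1(e_{i+1})}+\sqrt{\hat\kappa_i(e_n)\hat\kappa_{i+1}(e_n)}\lesssim\frac1{m_i}.$$
Let $k=i+r$ with $1\le r+1\le\bar i/2$. By Eq. (18), the integral on the left is at least a constant times
$$\int_0^1q^{2r+1}(1-q^{2r+2})^2\,dq=\frac1{6(r+1)} .$$
Thus $\sum_r(v_{i+r}-v_{i+r+1})/(r+1)\le C_0/m_i$, where the sum is over these $r$.

Set $c_0=\min(\frac12,\frac1{4C_0})$. It follows that $v_{i+R}\ge\frac34$ for $0\le R\le c_0m_i$. So there is no clipping in that range, and
$$\sum_{1\le r+1\le c_0m_i}\frac{d_{i+r}}{r+1}\lesssim\frac1{m_i}. \tag{24}$$

Now let $1\le R\le c_0m_j/4$, and sum Eq. (24) over $|i-j|<R$. Each $d_k$ with $j\le k<j+R$ receives weight at least $\log(R+1)$. Hence
$$\log(\lambda_j/\lambda_{j+R})\lesssim\frac{R}{m_j\log(R+1)} .$$
Split a longer interval into boundedly many such pieces, and use Step 1 when $m_i$ is bounded. We obtain
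$$\nu_{ik}\lesssim\frac{|i-k|}{m_i\log(2+|i-k|)}\qquad(|i-k|\le m_i/2). \tag{25}$$

*Step 4: a global estimate.* Let $u_k=\log(k/\bar k)$. Consecutive values of $u_k$ differ by less than $2$, and $|\ell_j-\ell_k|\le|u_j-u_k|$. If $|u_j-u_k|\le3$, then $|j-k|\lesssim m_j$, and every index between $j$ and $k$ has $m\asymp m_j$. In that case Eq. (25) and Step 1 give $|\log(\lambda_j/\lambda_k)|\le C/\ell_j$.

For general $i,k$, put $u=|u_i-u_k|$ and $\Lambda=|\log(\lambda_i/\lambda_k)|$. Join $i$ to $k$ by at most $1+u$ such steps, each with $u$-length at least $1$ except possibly the last. Along the way $\ell_i/\ell_j\le1+u$, so $\Lambda\lesssim(1+u)^2/\ell_i$. Only boundedly many indices $j$ have $C/\ell_j>1/16$, so also $\Lambda\le u/16+O(1)$. Therefore
$$\nu_{ik}\le\Lambda e^\Lambda\lesssim e^{|u_i-u_k|/8}/\ell_i . \tag{26}$$

*Step 5: the sums.* By Eq. (25), the terms with $|i-k|\le m_i/2$ satisfy all three bounds. By Eq. (26), for the remaining terms it suffices to prove
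$$\sum_{|i-k|>m_i/2}\frac{e^{|u_i-u_k|/4}}{\langle i-k\rangle^2}\lesssim\frac1{m_i}.$$
This statement is symmetric under reversal, so assume $m_i=i$. The terms $k<i/2$ contribute
$$\lesssim i^{-2}\sum_{k<i}(i/k)^{1/4}\lesssim1/i .$$
The terms $k>3i/2$ contribute
$$\lesssim i^{-1/4}\sum_{k>i}k^{-7/4}(n/\bar k)^{1/4}\lesssim i^{-1/4}\big(i^{-3/4}+n^{-3/4}\big)\lesssim1/i.\qquad∎$$

**Proof (Lemma 3.3)** Let $\delta_k=1-X^\star_{k,k+1}$. For $k<n$ we have $2\delta_k=(S^{-\top}X^\star S^{-1})_{kk}$. Apply Eq. (8) with $v=\lambda/\lambda_k$ and $g=S^{-1}e_k$. Proposition 2.1, Lemma 2.2 and the second bound of Lemma 3.2 give
$$\mu_k\delta_k=2/\pi+O(1/m_k). \tag{27}$$
This also holds for $k=n$. Indeed $\delta_n=1$, and $1/\lambda_n=(X^\star\Delta X^\star)_{nn}\ge(X^\star_{nn})^2=1$.

Use Eq. (6) with $(i,j)=(k,k)$ and $(i,j)=(k+1,k)$. Since $X^\star$ has unit diagonal,
$$Z^\star_{kk}-Z^\star_{k-1,k}=\lambda_k\delta_k,\qquad Z^\star_{k,k+1}-Z^\star_{kk}=-\lambda_{k+1}\delta_k .$$
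Put $I_k=Z^\star_{k-1,k}+\frac4\pi\mu_k$. The first identity and Eq. (27) give $J_k=I_k+O(\mu_k/m_k)$. Adding the two identities gives
$$I_{k+1}-I_k=(\mu_k-\mu_{k+1})\Big((\mu_k+\mu_{k+1})\,\delta_k-\frac4\pi\Big).$$
The second bound of Lemma 3.2 implies $\mu_{k+1}=\mu_k(1+O(1/m_k))$. So $I_{k+1}-I_k=O(\mu_k/m_k^2)$, and summing over $k$ finishes the proof. ∎

## Appendix C. No expression in radicals

**Proof (Proposition 3.1)** Suppose that $n=3$ and that $\lambda$ is expressible by radicals. Then so is $X^\star$, because the square root in Eq. (1) only requires solving a cubic and taking square roots. We show that $X^\star_{23}$ is not.

*The equation.* Put $x=1-X^\star_{23}$, $y=1-X^\star_{12}$, $z=1-X^\star_{13}$ and $E=x^2+x-1$. Positive definiteness gives $x,y>0$. The matrix $X^\star\Delta X^\star=\operatorname{diag}(\lambda)^{-1}$ is diagonal, so the columns of $S^{-\top}X^\star$ are orthogonal. These columns are $(y,z-y,1-z)$, $(-y,x,1-x)$ and $(x-z,-x,1)$. Thus
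$$yz=xy+E,\qquad(1+x+y)z=1+2xy,\qquad(2x-1)z=y^2+xy+x-1 .$$
Eliminating $z$ with the first equation gives
$$xy^2=2Ey+(1+x)E,\qquad y^3+xy^2-(2x^2-2x+1)y=(2x-1)E. \tag{28}$$
In particular $E\ne0$. Multiply the second equation by $x^2$ and reduce it using the first. The result is $P_1y+EP_0=0$, where
$$P_0=x^3+6x^2-2,\qquad P_1=5x^4+14x^3-7x^2-9x+4 .$$
Now multiply the first equation of Eq. (28) by $P_1^2$ and substitute. This gives $(1+x)P_1^2-EP_0(xP_0+2P_1)=0$. The left side equals $x^2f(x)$, where
$$f(x)=14x^7+54x^6-13x^5-124x^4+47x^3+53x^2-33x+5 .$$
Hence $f(x)=0$.

*Irreducibility.* Modulo $2$, $f$ is $x^5+x^3+x^2+x+1$, which is irreducible. So a nontrivial factorization of $f$ over $\mathbb Z$ would include a nonconstant factor $g=ax^2+bx+c$ with $a,b$ even.

We have $f(0)=5$ and $f(1)=f(-2)=3$. Also $6a=2g(1)+g(-2)-3g(0)$, and the leading coefficient of $g$ divides $14$. Up to sign, these conditions leave
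$$g\in\{2x+1,\quad 2x^2+2x-1,\quad 2x^2+2x-5,\quad 2x^2-5\}.$$
Their values at $3$ are $7,23,19,13$. None of these divides $f(3)=58433=71\cdot823$. So $f$ is irreducible.

*The Galois group.* By Hensel's lemma, $f$ has an irreducible factor of degree $5$ over $\mathbb Q_2$. The order of its Galois group over $\mathbb Q$ is therefore divisible by $5$. By Galois' theorem, a solvable transitive permutation group on seven points has order dividing $42$. The group is thus not solvable, and no root of $f$ is expressible by radicals. ∎
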